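# A Sharp Threshold for Parallel Nucleus Decomposition: Polylogarithmic Span at Factor $\binom{s}{r}$, and Conditionally $n^{r-o(1)}$ Span Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(r,s)$ nucleus decomposition organizes the dense regions of a graph by giving each $r$-clique a core number. Shi, Dhulipala, and Shun approximate these numbers within a factor of $\binom sr+\varepsilon$ in polylogarithmic span, while the worst-case span bound for computing them exactly is $\tilde O(n^r)$. We show that, for all fixed $r<s$, there is conditionally no tradeoff between these two extremes.

The factor $\binom sr$ itself is achievable with polynomial work and polylogarithmic span, using the recent NC algorithm for bipartite matching. In contrast, achieving any smaller constant factor with polynomial work and $O(n^{r-\delta})$ span would give a polynomial parallel speedup for every multitape Turing machine with running time $\ell^c$, $c\ge r$, on inputs of length $\ell$. Unconditionally, peeling algorithms need $n^r/2^{O(\sqrt{\log n})}$ rounds to achieve any smaller constant factor. We also show that, for constants $k<K$, distinguishing core numbers at most $k$ from core numbers at least $K$ is P-hard if $K<\binom sr k$, and is in NC otherwise.

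## 1 Introduction

The nucleus decomposition of Sarıyüce et al. [21] extends $k$-cores and $k$-trusses to larger cliques. The core number of an $r$-clique is the largest $c$ for which it belongs to a family of $r$-cliques, each lying in at least $c$ of the $s$-cliques spanned by the family. The connected pieces of these families form a hierarchy of dense subgraphs [20]. Throughout, we write $h=\binom sr$.

Shi, Dhulipala, and Shun [23, 24] give two kinds of parallel algorithms for this problem. Their exact algorithms take one round per peeling step, and the only general bound on the number of steps is the number of $r$-cliques, which can be $\Theta(n^r)$. Their approximation algorithm [24] has $O(\log^3 n)$ span, but loses a factor of $h+\varepsilon$. This factor is 3 for trusses, 4 for $(3,4)$ nuclei, and 21 for $(5,7)$ nuclei. The errors they measure are far smaller, with a median of about 1.33.

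It is natural to hope for something in between. The factor $h$ comes from a counting argument that treats the $s$-cliques as an arbitrary hypergraph, whereas the cliques of a graph overlap in very restricted ways. Even if polylogarithmic span is out of reach, one might expect that a graph with at most $n^2$ edges can be decomposed accurately in much less than $n^r$ span.

We show that neither hope can be realized, under the following assumption. It says that sequential computation has no general polynomial speedup with polynomial work. Whether such a speedup exists is a long-standing open question [4, 6].

**No-Speedup Hypothesis (for $r$).** *For every $\eta>0$ there are an integer $c\ge r$ and a language, decidable by a multitape Turing machine in time $O(\ell^c)$ on inputs of length $\ell$, that cannot be decided with polynomial work and $O(\ell^{c(1-\eta)})$ span.*

Our contributions, for all fixed $1\le r<s$, are as follows.

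- An $h$-approximation of the core numbers and the hierarchy with polynomial work and polylogarithmic span (Theorem 5.1). This algorithm is not work-efficient.
- Under the hypothesis, no polynomial-work algorithm achieves a constant factor $\gamma<h$ in $O(n^{r-\delta})$ span, for any $\delta>0$ (Theorem 8.4). Exact peeling has $O(n^r\log n)$ span, so the optimal span exponent is $0$ for $\gamma\ge h$ and $r$ for $\gamma<h$.
- Without any assumption, peeling algorithms need $n^r/2^{O(\sqrt{\log n})}$ rounds in the worst case for each constant $\gamma<h$ (Theorem 8.5).
- A classification of all constant gaps: "at most $k$ versus at least $K$" is P-hard if $k<K<hk$, even on graphs of bounded degree, and is in NC if $K\ge hk$ (Theorem 7.2).
- A structural explanation: every $h$-uniform hypergraph has a finite cover that is the hypergraph of $r$-cliques and $s$-cliques of a graph (Corollary 6.2).

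## 2 Related Work

Anderson and Mayr [1] proved that the maximum core number of a graph, which is the case $(r,s)=(1,2)$, can be approximated within $2+\varepsilon$ in NC, and that a factor of $2-\varepsilon$ is P-hard. Couto and Fernandes [8] give dynamic lower bounds for $(2-\varepsilon)$-approximate cores and for exact trusses, by reductions from circuit evaluation. Blin et al. [4] give distributed lower bounds for cores, one of which assumes that circuit evaluation has no polynomial parallel speedup. Condon [6] introduced strict P-completeness to study such speedups, and Theorem 8.4 is a result in that style.

On the algorithmic side, the approximation in [24] generalizes the $k$-core analysis of Ghaffari et al. [11]. Sarıyüce et al. [22] compute core numbers by local iteration. Conte et al. [7] approximate the maximum truss number sequentially. The relation between core numbers and densest subgraphs that underlies Section 5 is well known [9, 25].

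## 3 Preliminaries

**Model of Computation.** We use the work-span model. NC means polynomial work and polylogarithmic span, and all reductions are in NC. Hidden constants may depend on $r$, $s$, $k$, and $\gamma$.

**Hypergraph Notation and Definitions.** Hypergraphs are $h$-uniform and may have parallel edges. For a vertex set $U$, let $\deg_U(v)$ count the edges that contain $v$ and lie inside $U$. The *core number* $\kappa(v)$ is the largest $c$ such that $v$ lies in a set $U$ with $\deg_U(u)\ge c$ for all $u\in U$.

In *$c$-peeling*, $U_0$ is the set of all vertices and $U_{t+1}=\{v\in U_t:\deg_{U_t}(v)\ge c\}$. A vertex *survives $t$ rounds* if it lies in $U_t$. It survives forever if and only if $\kappa(v)\ge c$.

The *clique hypergraph* $\mathcal K(G)$ of a graph $G$ has a vertex for each $r$-clique. It has an edge for each $s$-clique, consisting of the $h$ $r$-cliques inside it. The $(r,s)$ core numbers of $G$ are the core numbers of $\mathcal K(G)$.

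As in [24], a *$\gamma$-approximation* gives every $r$-clique $R$ an estimate with $\kappa(R)\le\tilde\kappa(R)\le\gamma\kappa(R)$. Its hierarchy consists of the connected components of the subhypergraphs induced by the sets $\{R:\tilde\kappa(R)\ge c\}$. Our lower bounds apply even if only the estimates are required.

**Covers.** A *covering* $\pi:H'\to H$ maps vertices to vertices and edges to edges. It must map each edge bijectively onto its image, and map the edges at each vertex $v$ bijectively onto the edges at $\pi(v)$. We do not require $\pi$ to be onto.

**Lemma 3.1.** *Under a covering, $v$ survives $t$ rounds of $c$-peeling if and only if $\pi(v)$ does. In particular, $\kappa(v)=\kappa(\pi(v))$.*

*Proof.* Suppose that $U'_t=\pi^{-1}(U_t)$. An edge at $v$ lies inside $U'_t$ exactly when its image lies inside $U_t$. Hence $\deg_{U'_t}(v)=\deg_{U_t}(\pi(v))$, and $U'_{t+1}=\pi^{-1}(U_{t+1})$. ∎

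**Parallel Primitives and Known Results.** We use four facts.

- **(F1)** Deciding whether a bipartite graph has a perfect matching is in NC [5]; see also [17]. With randomization, this is classical [18].
- **(F2)** Evaluating monotone circuits of fan-in and fan-out at most 2 is P-complete [13].
- **(F3)** Bitonic sort [2] sorts $2^b$ keys in $b(b+1)/2$ levels. Each level compares every position $X$ with the position obtained by flipping one fixed bit, in a direction determined by a bit of $X$.
- **(F4)** A multitape Turing machine with time bound $t=O(\ell^c)$ has an equivalent oblivious two-tape machine with time bound $O(t\log t)$. Its head positions at step $j$ can be computed from $\ell$ and $j$ in $\mathrm{polylog}(t)$ time [19, 10]; see [26] for this formulation.

## 4 Overview of Contributions

Section 5 gives the algorithm at factor $h$. The rest of the paper builds the lower bound in three steps.

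Section 6 turns hypergraphs into graphs. The difficulty is that gluing $s$-cliques together creates unintended $s$-cliques. We split the identity of each hyperedge into linear shares, and add a quadratic test that pairs of vertices can check. Only the intended cliques pass the test.

Section 7 builds hypergraph gates whose core number is at least $hk-1$ or at most $k$, depending on their value. This gives P-hardness, but it uses a constant number of graph vertices per gate. By itself it therefore cannot rule out any span above $n$.

Section 8 removes this limit. We arrange a computation of length $N$ so that its graph is invariant under the translations of a hypercube. We then identify vertices until only $N^{1/r+o(1)}$ remain. The identification creates many new cliques, but none of the new $s$-cliques contains an $r$-clique of the computation.

## 5 Approximation at the Threshold

**Our Algorithm.** Let $H=\mathcal K(G)$, and let $e(U)$ count the edges inside $U$. For an integer $k\ge0$, put $f_k(U)=e(U)-k|U|$. This function is supermodular. So among the sets containing a vertex $v$ it has a unique smallest maximizer, which we call $U_{v,k}$. We say that $v$ *passes* $k$ if $\deg_{U_{v,k}}(v)\ge k+1$.

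Isolated vertices get the estimate 0. Every other vertex passes 0. Let $a(v)$ be one more than the largest $k$ that $v$ passes, and output $\tilde\kappa(v)=h\,a(v)-1$.

**Theorem 5.1.** *For every $r$-clique $v$ with $\kappa(v)\ge1$, we have $a(v)\le\kappa(v)\le h\,a(v)-1$. The resulting $h$-approximation and its hierarchy can be computed in NC.*

*Proof.* Deleting any $u\ne v$ from $U_{v,k}$ strictly lowers $f_k$, so $u$ has degree at least $k+1$ in $U_{v,k}$. If $v$ passes $k$, then this set shows that $\kappa(v)\ge k+1$. Hence $a(v)\le\kappa(v)$.

Next suppose that $\kappa(v)\ge hk$ with $k\ge1$. Let $C$ be the component of $v$ in the subhypergraph induced by $\{u:\kappa(u)\ge hk\}$, and suppose that $Z=C\setminus U_{v,k}$ is nonempty. The degrees in $C$ of the vertices of $Z$ sum to at least $hk|Z|$. Each edge contributes at most $h$ to this sum. Since $C$ is connected and $v\notin Z$, some edge contributes between $1$ and $h-1$. So more than $k|Z|$ edges inside $C$ meet $Z$, and adding $Z$ to $U_{v,k}$ increases $f_k$. This is a contradiction.

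Thus $C\subseteq U_{v,k}$, and $v$ has degree at least $hk\ge k+1$ there, so it passes $k$. Since $v$ does not pass $a(v)$, we get $\kappa(v)<h\,a(v)$.

To compute $U_{v,k}$, form a bipartite graph with the edges of $H$ on the left and $k$ copies of each vertex other than $v$ on the right, joined by incidence. By the deficiency form of Hall's theorem, a maximum matching leaves exactly $k+\max_{U\ni v}f_k(U)$ left nodes unmatched. Its size can be found by perfect matching tests after padding, so (F1) applies. A vertex $u\ne v$ lies in $U_{v,k}$ exactly when removing the edges containing $u$ lowers this maximum.

We run all of these tests in parallel, for all $u$, $v$, and $k\le\deg(v)$. The hierarchy takes one connectivity computation for each distinct estimate. ∎

## 6 Realizing Hypergraphs by Cliques

Call the elements of $[s]$ *colors* and its $r$-subsets *types*. A hypergraph is *typed* if each vertex has a type and each edge $e$ has exactly one vertex $e_I$ of each type $I$.

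For a color $i$, the *$i$-classes* are the classes of the equivalence relation on edges generated by "$e_I=f_I$ for some type $I\ni i$". Write $[e]_i$ for the $i$-class of $e$. Assume that every class has at most $B$ edges, and fix an order on each class.

**Labels.** Let $\mathrm{pos}_i(e)$ be the position of $e$ in $[e]_i$. Let $\mathrm{id}_I(e)$ be the first position in $[e]_{\min I}$ of an edge that contains the vertex $e_I$. The *tag* $\tau(e)\in[B]^{s+h}$ lists all of these numbers. For each pair of distinct colors, put
$$T_{ij}(e)=\{\tau(f): f\in[e]_i\cap[e]_j\}.$$
The *label* of $e$ is $\lambda(e)=(\tau(e),(T_{ij}(e))_{ij})$.

Let $\Lambda$ be the set of all tuples $(\tau,(T_{ij}))$ with $\tau\in T_{ij}\subseteq[B]^{s+h}$ for every pair. Two members of $\Lambda$ are *$I$-equivalent* if they have the same $\mathrm{id}_I$ and the same $T_{ij}$ for all pairs inside $I$. If $e_I=f_I$, then $\lambda(e)$ and $\lambda(f)$ are $I$-equivalent.

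**Shares.** A *column* is either a type or the empty set. A color $i$ *sees* the column $J$ if $i\notin J$. Since $r<s$, every column is seen by some color, and we *assign* it to the smallest such color.

All linear algebra in this section is over $\mathbb F_2$. Let $L_\emptyset=\mathbb F_2^\Lambda$, with unit vectors $\mathbf 1_\lambda$. Let $L_I$ consist of the vectors that have even weight on every $I$-equivalence class. Define the bilinear map
$$\beta(y,y')=(y_\lambda\, y'_\mu)_{\lambda\neq\mu}.$$
Then $\beta(y,y)=0$ exactly when $y$ has weight at most one.

Let $M_\emptyset$ be the space of $s\times s$ arrays whose entries are vectors indexed like the values of $\beta$ and sum to zero. Let $M_I\subseteq M_\emptyset$ consist of the arrays that vanish on $I\times I$.

For a family $x=(x_J)$ with $x_J\in L_J$, let $y_i$ be the sum of the $x_J$ over the columns assigned to $i$. Let $\Phi(x)$ be the array with entries $\beta(y_i,y_j)$. Its entries sum to $\beta(y,y)$, where $y=\sum_J x_J$. Hence
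$$\Phi(x)\in M_\emptyset\iff \textstyle\sum_J x_J\text{ has weight at most one.}\tag{1}$$

**Our Construction.** A *chamber* over an edge $e$ is a triple $(e,x,z)$ with $x_J\in L_J$ and $z_J\in M_J$ for each column $J$, such that
$$\sum_J x_J=\mathbf 1_{\lambda(e)}\qquad\text{and}\qquad\sum_J z_J=\Phi(x).\tag{2}$$
Every edge has chambers over it, because we can choose the nonempty columns freely and solve (2) for $x_\emptyset$ and $z_\emptyset$.

The *vertex of color $i$* of the chamber is
$$\big(i,\ [e]_i,\ (x_J,z_J)_{J\not\ni i}\big).$$
The graph $G(H)$ consists of all of these vertices, with the $s$ vertices of each chamber joined into a clique. The *$I$-face* of a chamber is the set of its vertices with colors in $I$.

**Theorem 6.1.** *Every $s$-clique of $G(H)$ is the vertex set of exactly one chamber. Sending each chamber $(e,x,z)$ to $e$, and its $I$-face to $e_I$, is a covering of $H$ by the non-isolated part of $\mathcal K(G(H))$. For constant $B$, the graph has bounded degree and $O(|E(H)|)$ vertices, and can be built in NC.*

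*Proof.* We first examine faces. The colors in $I$ together see every column except $I$. So chambers $(e,x,z)$ and $(e',x',z')$ share their $I$-face exactly when they agree outside column $I$ and $[e]_i=[e']_i$ for all $i\in I$. In that case
$$\mathbf 1_{\lambda(e)}+\mathbf 1_{\lambda(e')}=x_I+x'_I\in L_I.$$
So the two labels are $I$-equivalent. In particular $\mathrm{id}_I(e)=\mathrm{id}_I(e')$, which gives $e_I=e'_I$.

Conversely, fix $(e,x,z)$ and an edge $e'$ with $e'_I=e_I$. If we keep the other columns, then (2) determines $x'_I$ and $z'_I$. We have $x'_I\in L_I$ because the labels are $I$-equivalent. Column $I$ is assigned to a color outside $I$, so $y_i$ is unchanged for $i\in I$. Thus $\Phi(x)+\Phi(x')$ vanishes on $I\times I$. By (1) it lies in $M_I$, and so $z'_I\in M_I$.

Hence the chambers with a given $I$-face correspond bijectively to the edges at $e_I$.

Now take any $s$-clique. It has one vertex of each color $i$, with some class $C_i$. Each pair $\{i,j\}$ of its vertices lies in a chamber $(e^{ij},x^{ij},z^{ij})$, so the two vertices agree on the columns that both see. The clique therefore defines families $x$ and $z$ with $x_J\in L_J$ and $z_J\in M_J$. These agree with $x^{ij}$ and $z^{ij}$ except possibly in columns $I\supseteq\{i,j\}$.

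Such columns do not affect $y_i$ or $y_j$, and arrays in $M_I$ vanish on $\{i,j\}^2$. So the equation $\sum_J z_J=\Phi(x)$ holds on the entries in $\{i,j\}^2$. As the pair was arbitrary, it holds everywhere. By (1), the vector $y=\sum_J x_J$ has weight at most one.

Moreover,
$$y+\mathbf 1_{\lambda(e^{ij})}\in\sum_{I\supseteq\{i,j\}}L_I .$$
The labels whose $ij$-component equals $T_{ij}(e^{ij})$ form a union of $I$-equivalence classes for each such $I$. So $y$ has odd weight on this set of labels. It follows that $y=\mathbf 1_\lambda$ for a label $\lambda=(\tau,(T_{ij}))$ in which every $T_{ij}$ is the set of tags of $C_i\cap C_j$.

Since $\tau\in T_{ij}$, some edge $f^{ij}\in C_i\cap C_j$ has tag $\tau$. The tag gives its position in $C_i$ and in $C_j$, so all of the $f^{ij}$ are the same edge $f$. Then $[f]_i=C_i$ for all $i$, and $\lambda(f)=\lambda$. So $(f,x,z)$ is a chamber with the given vertices. It is the only one, because the vertices determine $x$, $z$, $\lambda$, and $C_1$, and hence $f$.

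The two parts together give the covering. For constant $B$, each edge has a constant number of chambers, and its classes and label can be found by a local search of constant size. ∎

**Corollary 6.2.** *Every finite $h$-uniform hypergraph without isolated vertices is the image of a covering from the non-isolated part of $\mathcal K(G)$, for some finite graph $G$.*

*Proof.* Identify the types with $\mathbb Z_h$. Replace each edge $\{v_0,\dots,v_{h-1}\}$ by the $h$ edges $\{(v_i,i+j):i\in\mathbb Z_h\}$, for $j\in\mathbb Z_h$. This is a typed cover. Apply Theorem 6.1 with $B$ equal to its number of edges. ∎

**Comparison to Prior Work.** Hodkinson and Otto [15] construct finite covers of hypergraphs in which every clique lies inside a hyperedge. Their covers need not preserve degrees, whereas we need exact degrees and linear size. Our way of distributing columns among colors is the replicated secret sharing of Ito, Saito, and Nishizeki [16].

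## 7 Gates with the Largest Possible Gap

In this section and the next, fix $k\ge1$ such that $K=hk-1$ exceeds $k$.

**Networks.** A *network* is a monotone circuit that may contain cycles, with fan-in and fan-out at most 2. Each gate has a set of *left* inputs and a set of *right* inputs. It *fires* one round after all of its left inputs, or all of its right inputs, have fired.

An AND gate has all of its inputs on both sides, and an OR gate has one input on each side. A gate with no inputs fires in round 1. A *copy gate* has a single input, which is on both sides.

A *source* is a copy gate whose input is itself. Some sources may be *triggered*, which means that they count as fired in round 0. The other sources never fire.

**Our Construction.** First subdivide each wire with $s$ copy gates, numbered $1,\dots,s$ along the wire. The copy gates on the loop of a triggered source are also triggered. This can delay the firing of an original gate, but does not change whether it fires. Every input of a triggered gate is triggered.

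Identify the types with $\mathbb Z_h$. Give each gate $g$ a type $\theta(g)$, subject to one condition: the $i$-th copy gate on a wire gets a type that does not contain the color $i$. Let $p$ be a sufficiently large constant multiple of $h$. Each gate $g$ has the following parts.

1. **Chain.** There are vertices at positions $0,\dots,p$. Position $j$ has type $\theta(g)+j$.
2. **Windows.** For each interval of $h$ consecutive integers that meets $[0,p]$, there are $k$ edges on those positions.
3. **Ports.** Each window edge that extends past the left or right end has its own left or right *port*. A port is a set of $h-1$ new vertices, one of each type other than $\theta(g)$. The edge uses port vertices for its missing positions, none of which has type $\theta(g)$.
4. **Feeds.** For each port $P$ and each input $u$ on the same side, there are $K$ edges $P\cup\{v\}$. Here $v$ is a vertex of type $\theta(g)$ in the chain of $u$, called a *tap*.

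Each feed edge has its own tap. Taps are at distance at least $2h$ from one another and at least $h$ from the ends of their chain. Each chain needs only a constant number of taps, so a constant $p$ suffices. For each tap, we delete one window edge that starts at it and one that ends at it.

Before these deletions, each chain vertex lies in $hk$ window edges. A tap loses two and gains a feed edge, and any other chain vertex loses at most one. This gives two properties.

- **(P1)** Every chain vertex lies in at least $K$ edges.
- **(P2)** A chain vertex lies in at most $k$ edges that are feed edges or windows starting at it. The same holds for feed edges and windows ending at it.

The *edges of $g$* are its windows and the feed edges on its ports. Finally, we remove the edges of all triggered gates. Call the resulting typed hypergraph $H$.

**Lemma 7.1.**

*(a) If a gate has not fired after $t$ rounds, then its chain vertices survive $t$ rounds of $K$-peeling. If it never fires, then they have core number at least $K$.*

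*(b) If a gate fires, then its chain vertices have core number at most $k$. If all gates fire, then every vertex of $H$ has core number at most $k$.*

*Proof.* (a) Let $A_t$ be the set of gates that have not fired after $t$ rounds. Let $W_t$ consist of their chains, together with all ports that have an input from $A_t$ on their side. It suffices to show that every vertex of $W_{t+1}$ has degree at least $K$ in $W_t$.

A gate in $A_t$ is not triggered, and neither is any gate that it feeds. So the feed edges at its taps are present, and they lie inside $W_t$. This gives each port vertex of $W_{t+1}$ at least $K$ edges. A gate in $A_{t+1}$ also has a left input and a right input in $A_t$, so all of its windows lie inside $W_t$. Now apply (P1).

(b) Let $U$ be a set with minimum degree at least $k+1$, and let $A$ be the set of gates whose chains meet $U$. A chain vertex of a triggered gate has degree at most 1, so $A$ contains no triggered gate.

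Take $g\in A$, and let $j$ be the leftmost position of its chain in $U$. By (P2), this vertex lies in a window inside $U$ that starts before $j$. Hence $j=0$, and the window contains a vertex of a left port. That vertex lies in only one window, so it also lies in a feed edge inside $U$. The tap of this edge shows that $g$ has a left input in $A$. By symmetry, $g$ also has a right input in $A$.

So no gate of $A$ can be the first one in $A$ to fire, and none of them fires. For the last claim, note that every edge contains a chain vertex. ∎

**Bounding the Classes.** Consider the hypergraph before any source is triggered. Edges of different gates meet only at taps, and a tap that feeds $g$ has type $\theta(g)$. Therefore an $i$-class cannot cross from the $i$-th copy gate of a wire to the gate before it.

Define the *$i$-territory* of an original gate to consist of:

- the gate itself;
- the copy gates numbered below $i$ on its outgoing wires;
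- the copy gates numbered $i$ or above on its incoming wires.

Each $i$-class consists of edges of a single $i$-territory. So the classes have constant size, and Theorem 6.1 gives a graph of bounded degree and linear size.

The $1$-territory of a source consists of the source and its loop. To trigger the source, we delete the graph vertices of color 1 whose classes lie in this territory. This destroys exactly the chambers over the edges of those gates, so the remaining chambers and their faces cover $H$.

**Theorem 7.2.** *Fix integers $0\le k<K'$. Consider deciding whether a given $r$-clique has core number at most $k$ or at least $K'$, promised that one of these holds. If $K'\ge hk$, this is in NC. If $K'<hk$, it is P-hard, even on graphs of bounded degree. The same statements hold for the maximum core number of the graph.*

*Proof.* If $K'\ge hk$, then Theorem 5.1 gives $a\le k$ in the first case and $a>k$ in the second. Here we set $a=0$ for isolated $r$-cliques.

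If $K'<hk$, then $k<K'\le K$. Take a monotone circuit as in (F2). Replace each constant 1 by a gate with no inputs. Replace each constant 0 by a copy of the output gate, using a tree of copy gates.

If the circuit has value 1, then the output fires, and after that every gate fires. If it has value 0, then only gates of value 1 fire, so the output does not. Apply Lemma 7.1, Theorem 6.1, and Lemma 3.1, and mark a face over a chain vertex of the output gate. In the first case all core numbers are at most $k$. In the second, the marked $r$-clique has core number at least $K$. ∎

**Comparison to Prior Work.** Using long chains to amplify a signal goes back to the $k$-core gadgets of [1, 8]. The two deletions at each tap let our chain unravel from either end while losing only one unit of degree. This is what gives the exact boundary $hk-1$.

## 8 The Span Below the Threshold

### 8.1 Networks on a Hypercube

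A *cube network* has gate set $\Gamma\times\{0,1\}^b$, and we call $X$ the *address* of the gate $(g,X)$. The left and right inputs of $(g,X)$ have the form $(g',X\oplus\varphi)$. The pairs $(g',\varphi)$ depend only on $g$, and each $\varphi$ has at most one nonzero bit. The set of triggered sources may be arbitrary.

Call a graph on a vertex set $U\times\{0,1\}^b$ a *cube graph* if it satisfies four conditions:

- It has bounded degree.
- It has a proper $s$-coloring that depends only on the *index* $u\in U$.
- Every translation $(u,X)\mapsto(u,X\oplus Z)$ is an automorphism.
- Adjacent vertices have addresses that differ in at most one bit.

**Lemma 8.1.** *For a cube network with no triggered sources, the graph of Section 7 can be taken to be a cube graph with $|U|=O(|\Gamma|)$. Triggering the source $(g,X)$ deletes $U_g\times\{X\}$, where $U_g$ is a set of indices of color 1 that depends only on $g$.*

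*Proof.* Choose types and taps in the same way at every address, so that translations act on the hypergraph. A territory contains at most one gate from each orbit. So a class contains at most one edge from each orbit, and we order each class by a fixed order on the orbits. Labels are then invariant under translation, and translations act on the graph.

Give a vertex of color $i$ the address of the original gate whose $i$-territory contains its class, and take its orbit as its index. The classes of two adjacent vertices share an edge. So their original gates are equal or are joined by a wire, and their addresses differ in at most one bit. The last claim restates how sources are triggered. ∎

### 8.2 Folding

Let $b=rd^2$. We view an address as a $d\times r$ matrix of $d$-bit nonnegative integers. Matrix products below are over the integers. For each color $i$, let
$$a_i=(1,\ i-1,\ \dots,\ (i-1)^{r-1})^{\mathsf T}.$$
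Any $r$ of these vectors are linearly independent, and $Xa_1$ is the first column of $X$.

**Our Construction.** Let $G$ be a cube graph. An edge *flips* the row, if any, in which the addresses of its ends differ. Let $Q(u)$ be the set of rows flipped by edges at the index $u$ or at an index adjacent to $u$. It has constant size. For $u$ of color $i$, define the *name*
$$\pi(u,X)=\big(u,\ \ Xa_i,\ \ X^{\mathsf T}X,\ \ \text{the rows of $X$ in }Q(u)\big).$$
The graph $G'$ is obtained by identifying vertices that have the same name.

**Lemma 8.2.** *The graph $G'$ has at most $|U|\,2^{d^2+O(d)}$ vertices, and $\pi$ induces a covering $\mathcal K(G)\to\mathcal K(G')$.*

*Proof.* The vector $Xa_i$ has $d$ entries of $d+O(1)$ bits each. The last two parts of a name take $O(d)$ bits. This gives the size bound.

The map $\pi$ preserves colors and adjacency, so it sends cliques to cliques of the same size. Let $R=\{(u_i,X_i):i\in I\}$ be an $r$-clique of $G$. Let $\{\nu_1,\dots,\nu_s\}$ be an $s$-clique of $G'$ that contains $\pi(R)$, where $\nu_j$ has color $j$ and index $u_j$. We must show that it is the image of exactly one $s$-clique containing $R$.

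Let $Q^*$ be the set of rows flipped by edges among the indices $u_1,\dots,u_s$. These indices are pairwise adjacent, so $Q^*\subseteq Q(u_j)$ for all $j$. Write $\bar Y$ for the matrix $Y$ with its rows in $Q^*$ set to zero. The addresses in $R$ agree outside $Q^*$, so they give a common matrix $\bar X$.

For every color $j$, let $X_j$ agree with $\bar X$ outside $Q^*$, and with the rows recorded in $\nu_j$ inside $Q^*$. For $j\in I$, this is the address that we already have. These are the only possible addresses for a preimage clique containing $R$, which proves uniqueness.

For each pair $i\ne j$, choose an edge of $G$ that maps to $\nu_i\nu_j$. The addresses of its ends agree outside $Q^*$, giving a common matrix $\bar Y^{ij}$. Inside $Q^*$ they agree with $X_i$ and $X_j$, respectively. So this edge is a translate of the pair $(u_i,X_i),(u_j,X_j)$, and that pair is adjacent. Hence the vertices $(u_j,X_j)$ form an $s$-clique. It remains to check that their names are the $\nu_j$.

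By removing the contribution of the recorded rows in $Q^*$, we can read from $\nu_j$ the vector $y_j=\bar Ya_j$ and the matrix $\bar Y^{\mathsf T}\bar Y$, where $Y$ is the address of any preimage of $\nu_j$. Each pair of names has a common $\bar Y^{ij}$. So all of these Gram matrices equal $\bar X^{\mathsf T}\bar X$, and
$$\langle y_i,y_j\rangle=\langle\bar Xa_i,\bar Xa_j\rangle\qquad\text{for all }i,j\in[s].$$
For $i\in I$ we know that $y_i=\bar Xa_i$. For $j\notin I$, write $a_j=\sum_{i\in I}c_ia_i$ with real coefficients. Then
$$\Big\|y_j-\sum_{i\in I}c_iy_i\Big\|^2=\Big\|\bar Xa_j-\sum_{i\in I}c_i\bar Xa_i\Big\|^2=0,$$
so $y_j=\bar Xa_j$. Adding back the rows in $Q^*$ shows that the second and third parts of $\nu_j$ are $X_ja_j$ and $X_j^{\mathsf T}X_j$.

Finally, let $j\notin I$, and let $\zeta$ be the row that $\nu_j$ records at a position $q\in Q(u_j)\setminus Q^*$. For each $i\in I$, row $q$ of $\bar Y^{ij}$ is $\zeta$. Therefore
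$$\zeta a_i=(y_i)_q=(\bar Xa_i)_q .$$
The vectors $a_i$ with $i\in I$ form a basis, so $\zeta$ is row $q$ of $\bar X$. Thus $\pi(u_j,X_j)=\nu_j$. ∎

The name of a vertex of color 1 determines the first column of its address. It also determines whether the address is zero, since this holds exactly when $X^{\mathsf T}X=0$. Call a set of triggered sources *admissible* if, for each $g$, whether $(g,X)$ is triggered depends only on these two pieces of information.

For an admissible set, the vertices deleted in Lemma 8.1 form a union of fibers of $\pi$. If we delete them from $G$ and delete their names from $G'$, then $\pi$ remains a covering.

### 8.3 Simulating a Program

A *program* of length $N$ on $\ell\ge1$ input bits operates on one-bit cells whose names have $O(\log N)$ bits. Step $j<\ell$ writes the input bit $x_j$ to a cell. Each step $j$ with $\ell\le j<N$ reads two cells and writes their NAND to a cell. No cell is read before it has been written, and the output is the last bit written.

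A circuit *describes* the program if it computes, from $j$, the cells that step $j$ uses. In particular, these cells do not depend on the input.

**Theorem 8.3.** *Suppose that we are given an input $x\in\{0,1\}^\ell$ and a circuit of size $w$ that describes a program of length $N\ge\ell^r$. With $(wN)^{O(1)}$ work and $\mathrm{polylog}(wN)$ span, we can construct a graph on at most*
$$w\,N^{1/r}\,2^{O(\sqrt{\log N})}$$
*vertices and an $r$-clique $R$ in it, such that $\kappa(R)\le k$ if the output is 1, and $\kappa(R)\ge hk-1$ if the output is 0.*

*Proof.* Let $d$ be the least integer with $b=rd^2\ge\log_2N+2$. Then $d^2=(\log_2 N)/r+O(\sqrt{\log N})$, and $d^2\ge\lceil\log_2\ell\rceil$. An address encodes a step number $j$ and a two-bit *role*. We place the $\lceil\log_2\ell\rceil$ lowest bits of $j$ in the first column.

We build a cube network with $|\Gamma|=O(w+b^3)$. Larger fan-in and fan-out are implemented by trees. A wire across an arbitrary fixed mask $\varphi$ is implemented by at most $b$ copy gates. A *control bit* is a pair of gates of which exactly one eventually fires, indicating its value. By De Morgan's laws, we can evaluate any Boolean circuit on control bits with constant overhead.

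*Sources.* Each address has three sources. The source $\mathrm{Root}(X)$ is triggered only for $X=0$. For $c\in\{0,1\}$, the source $\mathrm{In}_c(X)$ is triggered when the $\lceil\log_2\ell\rceil$ lowest bits of $j$ index an input bit equal to $c$. This set of triggered sources is admissible.

*Addresses.* For each bit position $i$ and each $c\in\{0,1\}$, there is a gate $\mathrm{Bit}_{i,c}(X)$. It fires if $\mathrm{Bit}_{i,1-c}$ fires at the neighboring address across bit $i$, or if $\mathrm{Bit}_{i,c}$ fires at any other neighboring address. In addition, $\mathrm{Bit}_{i,0}(X)$ fires if $\mathrm{Root}(X)$ does.

These rules derive only true statements about addresses, and they reach every address. So each address has its own bits available as control bits.

*Packets.* Using the describing circuit, each address computes a packet.

- Role 0 holds the write of step $j$, with key $(\text{cell},j,1)$.
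- Roles 1 and 2 hold the reads of step $j$, with keys $(\text{cell},j,0)$.
- All remaining packets, including those for operations that do not exist, are *idle* and have a key larger than all others.

We sort the packets lexicographically by (F3), treating addresses as integers. This takes $O(b^3)$ gates per address, and produces a control bit for each comparison that says whether it swaps. In sorted order, each write is immediately followed by exactly the reads that return its value.

*Links.* A *slot* is a pair consisting of a level of the sorting network and an address, where level 0 holds the unsorted packets. Link the successive slots that each packet occupies. At the last level, also link $X$ to $X-1$ whenever $X$ holds a read.

Each connected component of slots now consists of either an idle packet, or one write together with all reads that return its value. Every possible link crosses a mask from a fixed list, because $X-1=X\oplus\varphi$ for one of the $b$ masks $\varphi=0\cdots01\cdots1$. Whether the link is present is given by a control bit.

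*Values.* Each slot has gates $\mathrm{Val}_0$ and $\mathrm{Val}_1$. The gate $\mathrm{Val}_c$ fires if $\mathrm{Val}_c$ fires at a linked slot, in either direction. At the level-0 slot of the write of step $j$, we add the following rules, which are enabled by control bits.

- If $j<\ell$, then $\mathrm{Val}_c$ fires when $\mathrm{In}_c$ does.
- If $j\ge\ell$, then $\mathrm{Val}_0$ fires when $\mathrm{Val}_1$ has fired at the level-0 slots of both reads of step $j$. Also, $\mathrm{Val}_1$ fires when $\mathrm{Val}_0$ has fired at either of those slots.

The addresses of the reads differ from that of the write by fixed masks. By induction on $j$, the gate $\mathrm{Val}_c$ fires in the component of the write of step $j$ if and only if that step writes $c$.

Mark the gate $\mathrm{Val}_1$ at the level-0 slot of the last write. It fires exactly when the output is 1. Apply Lemmas 8.1 and 8.2, delete the vertices for the triggered sources, and let $R$ be the image of a face over a chain vertex of the marked gate. Lemmas 7.1 and 3.1 give the claimed core number.

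The number of vertices is $O(w+b^3)\,2^{d^2+O(d)}$, which is within the stated bound. The unfolded graph has size $wN^{1+o(1)}$. It is built by local rules, and equal names are identified by sorting, which gives the work and span bounds. ∎

### 8.4 Lower Bounds

**Theorem 8.4.** *Fix $1\le\gamma<\binom sr$ and $0<\delta<r$. Suppose that $\gamma$-approximate $(r,s)$ core numbers of $n$-vertex graphs can be computed with polynomial work and $O(n^{r-\delta})$ span. Then, for every integer $c\ge r$, every language decided by a multitape Turing machine in time $t=O(\ell^c)$ can be decided with polynomial work and*
$$\ell^{\,c(1-\delta/r)+o(1)}$$
*span. In particular, the No-Speedup Hypothesis fails.*

*Proof.* Choose $k$ with $\gamma k<hk-1$. A $\gamma$-approximation then distinguishes the two cases of Theorem 8.3.

Take the oblivious machine from (F4), and turn it into a program. The program loads the input, forms the constants 0 and 1 from $x_0$, and initializes the state and the $O(t\log t)$ tape cells within reach. It then simulates each machine step by a fixed sequence of NAND steps on the state and the two scanned tape cells.

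After padding, the length is $N=\ell^{c+o(1)}\ge\ell^r$. The head positions can be computed in polylogarithmic time. So the program has a describing circuit of polylogarithmic size, which can itself be constructed in polylogarithmic time.

Theorem 8.3 produces a graph with $n\le\ell^{c/r+o(1)}$ vertices in polylogarithmic span. Running the assumed algorithm on this graph proves the claim. ∎

The reduction is deterministic, so a randomized approximation algorithm would give a randomized speedup. For the matching upper bound, exact peeling takes at most $n^r$ rounds, each with polynomial work and $O(\log n)$ span.

We finish with an unconditional bound. A *peeling algorithm* deletes an arbitrary set of $r$-cliques in each round, along with the $s$-cliques containing them. Its estimate for $R$ must be at least the largest degree that any $r$-clique had when it was deleted, up to and including the round that deletes $R$. Exact peeling and the approximate peeling of [24, Algorithm 2] both have this form.

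**Theorem 8.5.** *Fix $1\le\gamma<\binom sr$. For all sufficiently large $n$, there is an $n$-vertex graph on which every $\gamma$-approximate peeling algorithm takes at least $n^r/2^{O(\sqrt{\log n})}$ rounds. In particular, the $(r,s)$ peeling complexity of [23, 24] can be this large.*

*Proof.* Choose $k$ as before. Apply Theorem 8.3 to the program that loads one bit into a cell and then negates it $N-1$ times. Choose the input so that the output is 1. Then $\kappa(R)\le k$ and $w=O(\log N)$. We can take $N=n^r/2^{O(\sqrt{\log n})}$ and pad the graph with isolated vertices.

For $j\ge1$, no value gate in the component of step $j$ fires until one has fired in the component of step $j-1$. So the marked gate has not fired after $N-2$ rounds. By Lemmas 7.1 and 3.1, $R$ survives $N-2$ rounds of $K$-peeling.

A $\gamma$-approximate peeling algorithm gives $R$ an estimate below $K$. So up to and including the round that deletes $R$, it deletes only $r$-cliques of degree below $K$. By induction, after each such round $t$, it still retains every $r$-clique that survives $t$ rounds of $K$-peeling. It therefore needs more than $N-2$ rounds. ∎

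**Comparison to Prior Work.** Gowers and Janzer [12] construct graphs with $n^{r-o(1)}$ $s$-cliques in which each $r$-clique lies in at most one $s$-clique. The Gram matrix step in Lemma 8.2 is an integer version of their argument, which is related to Behrend's construction [3]. Their $s$-cliques share no $r$-cliques, so peeling cannot propagate between them. Lemma 8.2 reaches the same density while preserving the interactions of any cube graph. Matching reads to writes by sorting is a standard technique in efficient simulations [14].

## 9 Conclusion

The factor $\binom sr$ obtained by Shi, Dhulipala, and Shun is the exact threshold for parallel nucleus decomposition, unless P = NC. Below it, peeling algorithms need nearly one round for every possible $r$-clique. Under the No-Speedup Hypothesis, no other polynomial-work algorithm improves on that span by a polynomial factor.

The constants in our hard instances are very large, so these results do not conflict with the accuracy observed on real graphs. It remains open whether the factor $\binom sr$, without an added $\varepsilon$, can be achieved work-efficiently in polylogarithmic span.
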